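# THE MEMORY COST OF ONLINE AUTOBIDDING IN FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In repeated second-price auctions, a value-maximizing autobidder with a return-on-investment (ROI) constraint needs to remember only one multiplier. Known rate-optimal autobidders for first-price auctions store an estimate of the competing-bid distribution. We determine how much memory is necessary. With $M$ bits carried between $T$ auctions, the minimax regret and ROI violation are $\widetilde\Theta(T^{2/3}+T/M^2)$ under win/loss feedback. They are $\widetilde\Theta(\sqrt T+T/M^2)$ when the competing bid is revealed, either always or only after a loss. The benchmark is the optimal randomized plan, and the upper bounds require neither continuity nor a Slater condition. For every fixed $c>0$ and $T^c\le M\le T^{1/6}$, the bounds match up to constants and do not depend on the feedback. Our algorithm uses $O(\log T)$ arithmetic operations per auction. Under a positive-surplus condition, a variant has the same rates and satisfies ROI at all times on every sample path. The memory lower bound holds for every mixture of first- and second-price payments except pure second price.

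## 1 INTRODUCTION

Much of the appeal of autobidding comes from a structural fact about truthful auctions: a value maximizer can bid a common multiple of each value (Aggarwal et al., 2019). One feedback controller can tune this multiplier, obtaining $\widetilde O(\sqrt T)$ regret without representing the competition (Feng et al., 2023).

In a first-price auction, the right bid depends on the competing-bid distribution. Li et al. (2026) estimate this distribution and obtain $\widetilde O(\sqrt T)$ regret with full feedback. Anonymous (2027), the starting point of this paper, settles the win/loss model at $\widetilde\Theta(T^{2/3})$. Its algorithm, UCB-DMD, avoids computing a concave envelope, but it still keeps about $T^{1/3}$ counters and scores every grid bid in every auction. These results leave a basic question open. Must a first-price autobidder store the bid landscape, or can a controller with a few parameters do equally well?

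We answer this question for every memory size. With $M$ bits, the optimal common rate of regret and ROI violation is

$$
\widetilde\Theta\big(T^{2/3}+T/M^2\big)\ \text{ with binary feedback},\qquad
\widetilde\Theta\big(\sqrt T+T/M^2\big)\ \text{ with censored or full feedback}.
$$

Every controller with polylogarithmic memory therefore suffers nearly linear loss. On the other hand, the square root of the memory of UCB-DMD already suffices for its rate, up to logarithms. Below that threshold, revealing competing bids does not improve the rate.

The main difficulty is the upper bound. Accuracy $\varepsilon$ requires testing $1/\varepsilon$ bids, while the memory holds only $\varepsilon^{-1/2}$ numbers. UCB-DMD reuses each observation for all future values, and our learner must forget nearly all of them. We show that forgetting costs little. We run separate learners at a few representative values, placed only where the optimal payoff bends. Any one bid is then nearly optimal for very few learners, so the expensive tests are seldom repeated. Randomized rounding locates the bends without additional exploration.

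The contributions are the following.

- **Structure of optimal bidding.** For every competing-bid distribution, $O(\varepsilon^{-1/2})$ representative values suffice. Each bid is $\varepsilon$-optimal at only $O(\log(1/\varepsilon))$ of them (Theorem 1).
- **Memory-optimal algorithms.** Round-and-Split attains the rates above (Theorem 2). A variant satisfies ROI on every sample path (Theorem 3).
- **Matching lower bounds.** Every $M$-bit algorithm has regret plus violation $\Omega(T\log^2M/M^2)$. This holds for any feedback, for densities between $1/2$ and $3/2$, and for any fixed positive weight on the first price (Theorem 4). Theorem 5 states the resulting tradeoff.

## 2 RELATED WORK

**Online bidding in repeated auctions.** We use the model and benchmark of Li et al. (2026) and Anonymous (2027). From the latter we also take the idea of crediting optimism to the dual update, within the framework of Balseiro et al. (2020) and Feng et al. (2023). Aggarwal et al. (2025) compete with Lipschitz bidding functions, and Hu et al. (2026) treat unknown values under Lipschitz and Slater conditions. For utility maximizers, Balseiro et al. (2019) obtain $\widetilde O(T^{2/3})$ regret by sharing observations across values. Han et al. (2025) obtain $\widetilde O(\sqrt T)$ with censored feedback, and Wang et al. (2023) add budgets. We know of no earlier memory–regret tradeoff for bidding.

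**Learning with limited memory.** Liau et al. (2018) solve stochastic bandits with a constant number of words by repeatedly scanning the arms. Our binary-feedback subroutine adapts their method so that it reports an error bound. Memory tradeoffs for expert advice appear in Srinivas et al. (2022) and Peng & Rubinstein (2023). These works compete with one action, whereas an autobidder needs a good action for each of a continuum of values.

**Approximation and discretization.** The $\varepsilon^{-1/2}$ size of planar convex approximations is classical (Dudley, 1974), as is adaptive dyadic refinement (Birman & Solomjak, 1967). A similar quadratic loss arises in auctions with few messages (Blumrosen et al., 2007). Slivkins (2014) uses adaptive partitions in contextual bandits, and Fishelson et al. (2025) use randomized rounding with second-order loss in calibration. Our additions are the overlap bound in Theorem 1(b) and a refinement test driven by realized wins.

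## 3 PRELIMINARIES

In round $t\le T$, the bidder sees a value $v_t\sim F$ and bids $b_t\in[0,1]$. The competing bid is $d_t\sim G$. All values and competing bids lie in $[0,1]$ and are mutually independent. Both distributions are unknown, and we write $G(b)=\Pr(d_t\le b)$. The allocation is $x_t=\mathbf 1\{d_t\le b_t\}$ and the payment is $b_tx_t$.

*Binary* feedback reveals $x_t$. *Censored* feedback also reveals $d_t$ after a loss. *Full* feedback always reveals $d_t$, so upper bounds for censored feedback apply to it.

The benchmark knows $G$ and the value sequence, and it may randomize. Given the sequence, it maximizes expected value subject to expected payment not exceeding expected value. Let $\mathrm{OPT}$ be its value averaged over sequences, and define

$$
\mathrm{Regret}=\mathrm{OPT}-\mathbb E\sum_{t\le T}v_tx_t,\qquad D_n=\sum_{t\le n}(b_t-v_t)x_t,\qquad \Delta=\mathbb E D_T .
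$$

Adding $\lambda\ge0$ times the benchmark's nonnegative surplus to its value gives

$$
\mathrm{OPT}\le T\,H(\lambda),\qquad H(\lambda)=\mathbb E_{v}\sup_{b\in[0,1]}\big((1+\lambda)v-\lambda b\big)G(b).\tag{1}
$$

An *$M$-bit algorithm* carries a state in $\{0,1\}^M$ between rounds. Its bid is a measurable function of the state, $t$, $v_t$ and a random seed independent of the auctions. Its next state may also depend on the feedback. The seed, the clock and computation within a round are free. A *word* is $O(\log T)$ bits. We study

$$
\mathcal L(T,M)=\inf_{M\text{-bit algorithms}}\ \sup_{F,G}\ \max\{\mathrm{Regret},\Delta\}.
$$

## 4 STRUCTURE OF OPTIMAL BIDDING

Fix $\varepsilon=2^{-m}\in[1/T,1/2]$ and the bid grid $\mathcal B=\{0,\varepsilon,2\varepsilon,\dots,1\}$. For a *weight* $y\in\mathbb R$, let

$$
f_y(b)=\big(y-(1-y)b\big)G(b),\qquad u(y)=\max_{b\in\mathcal B}f_y(b),\qquad \mathrm{gap}_y(b)=u(y)-f_y(b).
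$$

The weight combines the value and the multiplier into one number. For $\lambda>0$,

$$
\big((1+\lambda)v-\lambda b\big)G(b)=Nf_{\theta}(b),\qquad N=(1+\lambda)v+\lambda,\qquad \theta=\frac{(1+\lambda)v}{N}\in[0,1].\tag{2}
$$

The map $y\mapsto f_y(b)$ is affine. Its slope $s(b)=(1+b)G(b)$ lies in $[0,2]$ and is nondecreasing in $b$. Hence $u$ is convex. All gaps are at most one when $y\in[0,1]$.

A *cell* is a dyadic interval $I=[p,p+w]\subseteq[0,1]$. It is *curved* if

$$
\omega(I):=\big[u(p+2w)-u(p+w)\big]-\big[u(p)-u(p-w)\big]>\varepsilon .
$$

Let $\mathcal Y$ consist of $0$, $1$ and the midpoints of all curved cells.

**Theorem 1.** *For every $G$, the following hold.*

*(a) At most $8/\sqrt\varepsilon$ cells are curved, and each has width at least $\varepsilon$.*

*(b) For every $b\in\mathcal B$ and $\delta\ge\varepsilon$, at most $12(m+1)\sqrt{\delta/\varepsilon}$ points $y\in\mathcal Y$ satisfy $\mathrm{gap}_y(b)\le\delta$.*

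*Proof sketch.* At each width, the quantities $\omega(I)$ telescope, which gives (a). For (b), a convex function that passes through $n$ curved cells of equal width must vary by order $n^2\varepsilon$. See Appendix A.

The next lemma bounds the loss from rounding a weight by the mean of an observable quantity. For good bids, that mean can be large only in a curved cell.

**Lemma 1.** *Let $\theta\in I=[p,p+w]$, and assign a grid bid to each endpoint of $I$. Let $y$ be a random endpoint with mean $\theta$, and let $b$ be its bid. Let $x$ be the allocation from bidding $b$, and put $\xi=(y-\theta)(1+b)x$. Then*

$$
u(\theta)-\mathbb E f_\theta(b)\le\mathbb E\xi+\mathbb E\,\mathrm{gap}_y(b),\qquad
\mathbb E\xi\le\omega(I)/4+\mathbb E\,\mathrm{gap}_y(b).\tag{3}
$$

## 5 ALGORITHM WITH LIMITED MEMORY

### 5.1 THE ROUND-AND-SPLIT ALGORITHM

Let $T\ge4$, $L=\log(8T^4)$ and $\eta=1/(9\sqrt T)$. The algorithm keeps a partition of $[0,1]$ into cells, with one *local learner* at each endpoint $y$. This learner tries to maximize $f_y$. It always has a *proposal* $(b,e)$, consisting of a grid bid and a claimed upper bound $e\in[0,1]$ on $\mathrm{gap}_y(b)$. Learners never share observations.

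**Algorithm 1** Round-and-Split

Start with the single cell $[0,1]$, its account $A_{[0,1]}=0$, new learners at $0$ and $1$, and $Q=0$. In round $t$:

1. Observe $v_t$, set $\lambda_t=e^{-\eta Q}$, and compute $\theta_t$ from (2). Find the leftmost current cell $I=[p,p+w]$ containing $\theta_t$.
2. Set $y_t=p+w$ with probability $(\theta_t-p)/w$, and $y_t=p$ otherwise.
3. Take the proposal $(b_t,e_t)$ of the learner at $y_t$. Bid $b_t$ and pass the feedback to that learner.
4. Set $\xi_t=(y_t-\theta_t)(1+b_t)x_t$ and $z_t=\xi_t+e_t+\varepsilon$.
5. Add $\xi_t-2e_t-\varepsilon$, rounded down to a multiple of $\varepsilon$, to $A_I$.
6. If $A_I\ge h_I:=48L(1+w^2/\varepsilon)$, replace $I$ by its halves, each with account zero, and start a new learner at the midpoint. Skip this step if $w<\varepsilon$ or if at least $8/\sqrt\varepsilon$ splits have occurred.
7. Add $(v_t-b_t)x_t+2z_t+81\eta$, rounded up to a multiple of $1/T$, to $Q$.

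We now describe the learner at $y$. Write $c(b)=y-(1-y)b$. Both versions run phases with accuracies $\delta=1,\frac12,\dots,2\varepsilon$.

**Local learner for binary feedback.** The learner stores an incumbent bid $b^\circ$ and a lower estimate $\beta$ of its payoff, both initially zero. Each phase tests all bids of $\mathcal B$ in order, using fresh observations.

After $n$ plays in the test of $b$, let $\hat f$ be the average of $c(b)x_t$ over those plays, and let $r_n=\sqrt{L/n}$. If $\hat f-r_n>\beta$, the learner sets $(b^\circ,\beta)=(b,\hat f-r_n)$. It then ends the test if $\hat f+r_n\le\beta+\delta/2$.

During the test, the proposal is $(b,\min\{1,4r_n\})$, with $r_0=\infty$. After the last phase it is $(b^\circ,\varepsilon)$.

**Local learner for censored feedback.** The learner stores grid bids $l\le r$, initially $0$ and $1$, and proposes $(l,\delta)$ throughout phase $\delta$. After the last phase, or once $l=r$, it proposes $(l,\varepsilon)$ forever.

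Put $\zeta=\delta/20$ and $\gamma=\zeta/(m+1)$. For grid bids $l\le a<a'\le r$, the feedback from bidding $l$ determines

$$
Z=c(a')\mathbf 1\{d\le a'\}-c(a)\mathbf 1\{d\le a\},\qquad W=\tfrac12\big(\mathbf 1\{a<d\le a'\}+a'-a\big).
$$

To *measure* $[a,a']$, the learner forms averages $\bar Z,\bar W$ over fresh observations until their number $n$ satisfies $n\ge64L(\bar W+\gamma)/\gamma^2$.

A *sweep* is a depth-first, left-to-right traversal with root $[l,r]$. Each visited interval $[a,a']$ is measured. It is a leaf if $a'-a=\varepsilon$ or $\bar W\le2\gamma$. Otherwise it is cut at a grid bid nearest its midpoint.

Each interval has an *offset*, which estimates $f_y(a)-f_y(l)$. The root has offset zero, and a left child inherits its parent's offset. A right child adds its left sibling's $\bar Z$ to the parent's offset. A leaf reports $a$ with score equal to its offset, and $a'$ with score equal to its offset plus its own $\bar Z$.

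A phase consists of two sweeps. The first records the largest score $\hat V$. The second records the smallest and largest bids reported with score at least $\hat V-5\zeta$. These become the new $l$ and $r$. If there are none, $l$ and $r$ stay unchanged.

Playing the lowest surviving bid follows Cesa-Bianchi et al. (2015), and estimating a distribution by intervals appears in Han et al. (2025). The depth-first order avoids storing all the estimates.

### 5.2 REGRET AND ROI GUARANTEES

Let $\Gamma=L^2/\varepsilon^2$ for binary feedback and $\Gamma=L^5/\varepsilon$ for censored feedback.

**Theorem 2.** *Algorithm 1 uses $O(\varepsilon^{-1/2})$ words with binary feedback and $O(\varepsilon^{-1/2}\log T)$ words with censored feedback. It performs $O(\log T)$ arithmetic operations per round. There is a universal constant $C$ such that, with $B_T=C(\varepsilon T+\Gamma+L\sqrt T)$, for every $F$ and $G$,*

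$$
\mathrm{Regret}\le B_T,\qquad \Delta\le B_T,\qquad \Pr\Big(\max_{n\le T}D_n>B_T\Big)\le 2/T^2 .
$$

The proof has two intermediate steps. Let $\mu$ be the average of the law of $d_t$ and Lebesgue measure on $[0,1]$. Call a binary estimate *accurate* if $|\hat f-f_y(b)|\le r_n$. Call the averages of a measurement after $n$ observations accurate if each is within $2\sqrt{\mu((a,a'])L/n}+2L/n$ of its mean.

**Lemma 2.** *As long as all estimates have been accurate, every proposal $(b,e)$ of a learner at $y$ satisfies $\mathrm{gap}_y(b)\le e$. If all estimates are accurate and all learners lie in $\mathcal Y$, then $\sum_{t\le T}e_t\le\varepsilon T+O(\Gamma)$.*

*Proof sketch.* A binary test costs $O(L/\max\{\delta,\mathrm{gap}_y(b)\})$. A censored phase costs $\widetilde O(1+\mu((l,r])/\delta)$. Theorem 1(b) shows that summing either cost over all learners loses only a logarithmic factor. See Appendix B.1.

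**Proposition 1.** *Run the partition and its learners on any weights $\theta_t\in[0,1]$, each chosen before $d_t$ and the rounding coin of round $t$ are drawn. Let $\mathbb E_t$ condition on the past and on this choice. There is a stopping time $\tau$ with $\Pr(\tau\le T)\le T^{-2}$ such that:*

*(i) on $\{t\le\tau\}$, we have $\sup_{b\in[0,1]}f_{\theta_t}(b)-\mathbb E_tf_{\theta_t}(b_t)\le\mathbb E_tz_t$;*

*(ii) on $\{\tau>T\}$, we have $\sum_{t\le n}z_t\le E_T$ for all $n\le T$, where $E_T=O(\varepsilon T+\Gamma)$ is deterministic.*

*Proof sketch of Proposition 1 and Theorem 2.* By Lemma 1, the account of a cell that is not curved has negative drift. So only curved cells are split, and Lemma 2 applies. The accounts also bound the total rounding loss. Step 7 credits the errors $z_t$ to the surplus, which prevents the multiplier from amplifying them. See Appendices B.2 and B.3.

## 6 ROI FEASIBILITY ON EVERY SAMPLE PATH

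Theorem 2 bounds the deficit of every prefix, so an initial reserve of surplus gives exact feasibility. This device is due to Feng et al. (2023) and is also used by Aggarwal et al. (2025). Let $\kappa=\mathbb E(v-d)_+$ be the surplus parameter of Anonymous (2027).

**Algorithm 2** Round-and-Split with a Reserve

1. Maintain a recorded balance. After each round, add $(v_t-b_t)x_t$, rounded down to a multiple of $1/T$.
2. Bid uniformly on $[0,v_t]$ until the recorded balance reaches $B_T+2$.
3. Then start Algorithm 1. If the recorded balance ever falls below $1$, bid zero in all later rounds.

**Theorem 3.** *Algorithm 2 uses $O(1)$ more words than Algorithm 1. On every instance and every sample path, $D_n\le0$ for all $n\le T$. If $\kappa>0$, its regret is $O(B_T/\kappa^2)$.*

The algorithm does not need to know $\kappa$. The proof is in Appendix C.

## 7 LOWER BOUNDS

In an *$\alpha$-auction*, the winner pays $\alpha b_t+(1-\alpha)d_t$. The benchmark and the violation are defined using this payment. First price is the case $\alpha=1$.

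**Theorem 4.** *For every $\alpha\in(0,1]$, there are a constant $c_\alpha>0$ and a value distribution $F$ with the following property. For all $T\ge1$ and $M\ge2$, every $M$-bit algorithm satisfies*

$$
\mathrm{Regret}+\Delta\ \ge\ c_\alpha\,T\,\frac{\log^2M}{M^2}
$$

*for some $G$ with density in $[1/2,3/2]$. This holds even if the feedback after each round reveals $G$ itself. For $\alpha=1$, the instance has $\kappa\ge1/16$.*

*Proof sketch.* The function $G$ lies just below the uniform distribution function and touches it at $k$ random prices. To lose only $O(k^{-2})$ per round, a bidding rule must locate a constant fraction of these prices to precision $O(k^{-2})$. A fixed rule does so with probability $k^{-\Omega(k)}$, and the state selects among only $2^M$ rules. See Appendix D.1.

**Remark 1.** The condition $\alpha>0$ is necessary. For $\alpha=0$, the bid $\min\{1,(1+1/\lambda_t)v_t\}$ maximizes the Lagrangian for every $G$. Appendix B.3 then applies with $z_t=0$ and payment $d_tx_t$. It gives $O(\sqrt T\log T)$ regret and violation from the single word $Q$, recovering the guarantee of Feng et al. (2023).

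**Theorem 5.** *For first-price auctions, all sufficiently large $T$ and all $M\ge2$, the following hold up to universal constants:*

$$
\begin{aligned}
\text{binary:}\quad& T^{2/3}+\frac{T\log^2M}{M^2}\ \lesssim\ \mathcal L(T,M)\ \lesssim\ T^{2/3}\log^{2/3}T+\frac{T\log^2T}{M^2},\\
\text{censored or full:}\quad& \sqrt T+\frac{T\log^2M}{M^2}\ \lesssim\ \mathcal L(T,M)\ \lesssim\ \sqrt T\log^{5/2}T+\frac{T\log^4T}{M^2}.
\end{aligned}
$$

*In particular, for fixed $c>0$ and $T^c\le M\le T^{1/6}$, we have $\mathcal L(T,M)=\Theta(T\log^2T/M^2)$ under all three kinds of feedback.*

The proof is in Appendix D.2.

## 8 CONCLUSION AND SCOPE

Up to logarithms, optimal first-price autobidding requires $T^{1/6}$ bits with binary feedback and $T^{1/4}$ bits with censored or full feedback, and these amounts suffice. The costs of limited memory and limited feedback add. Learning a good bidding rule thus takes essentially no more memory than storing one.

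The upper bounds use the independence of values and competing bids. For binary feedback, our statistical term exceeds that of UCB-DMD by a factor $(\log T)^{1/3}$. The constants are not optimized, and the one in Theorem 4 is very small. For $0<\alpha<1$ we prove only the lower bound.

## AI USE STATEMENT

The results and text of this paper were produced by an AI model. They have not been independently refereed.

## APPENDIX

## A OMITTED PROOFS OF SECTION 4

### A.1 PROOF OF THEOREM 1

*Part (a).* Fix a dyadic width $w$ and let $\partial_i=u((i+1)w)-u(iw)\in[0,2w]$. The cell $[iw,(i+1)w]$ has $\omega=\partial_{i+1}-\partial_{i-1}\in[0,2w]$. A curved cell therefore has $2w>\varepsilon$, that is, $w\ge\varepsilon$.

The sum of $\omega$ over cells of width $w$ telescopes to at most $4w$. Hence at most $\min\{1/w,\,4w/\varepsilon\}$ of them are curved. Sum the first bound over $w\ge\sqrt\varepsilon/2$ and the second over smaller $w$. Each geometric sum is at most $4/\sqrt\varepsilon$.

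*Part (b).* The function $\phi(y)=\mathrm{gap}_y(b)$ is convex and nonnegative. Thus $J=\{y\in[0,1]:\phi(y)\le\delta\}$ is an interval on which $\phi$ has total variation at most $2\delta$.

Fix $w$, and now let $\partial_i$ denote the increments of $\phi$, which are nondecreasing in $i$. Since $u-\phi$ is affine, we still have $\omega=\partial_{i+1}-\partial_{i-1}$. Let $i_1<\dots<i_n$ index the curved cells of width $w$ contained in $J$. Then

$$
\partial_{i_{j+2}}-\partial_{i_j}\ge\partial_{i_{j+1}+1}-\partial_{i_{j+1}-1}>\varepsilon,\qquad \sum_j|\partial_{i_j}|\le2\delta .
$$

Put $a=\sqrt{\delta\varepsilon}$. By the first inequality, at most $2(2a/\varepsilon+1)$ of these increments lie in $[-a,a]$. By the second, at most $2\delta/a$ lie outside it. So $n\le6\sqrt{\delta/\varepsilon}+2$.

At most two further cells of width $w$ have their midpoints in $J$. Each of the $m+1$ possible widths thus contributes at most $10\sqrt{\delta/\varepsilon}$ points. Adding the points $0$ and $1$ proves the bound. □

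### A.2 PROOF OF LEMMA 1

We have $\mathbb E[\xi\mid y]=(y-\theta)s(b)=f_y(b)-f_\theta(b)$. Convexity gives $u(\theta)\le\mathbb Eu(y)$, and the first inequality follows.

Let $b_0,b_1$ be the bids at $p$ and $p+w$, with gaps $g_0,g_1$ at their own endpoints. Using $f_{p+2w}(b_1)\le u(p+2w)$ and $f_{p-w}(b_0)\le u(p-w)$, we obtain

$$
w\,s(b_1)\le u(p+2w)-u(p+w)+g_1,\qquad w\,s(b_0)\ge u(p)-u(p-w)-g_0 .
$$

With $\rho=(\theta-p)/w$, it follows that

$$
\mathbb E\xi=\rho(1-\rho)\,w\,\big(s(b_1)-s(b_0)\big)\le\rho(1-\rho)\big(\omega(I)+g_0+g_1\big)\le\frac{\omega(I)}4+(1-\rho)g_0+\rho g_1 .\qquad\square
$$

## B OMITTED PROOFS OF SECTION 5

### B.1 PROOF OF LEMMA 2

Proposals made by learners that have finished contribute at most $\varepsilon T$ in total. We bound the remaining contributions, using $m=O(L)$.

**Binary feedback.**

*Step 1: invariant.* Throughout phase $\delta$, we claim that $\beta\le f_y(b^\circ)$ and $u(y)\le\beta+\delta$. Both inequalities hold initially, because $f_y(0)\ge0$ and $u(y)\le1$. Accuracy preserves the first.

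When the test of $b$ ends, $f_y(b)\le\beta+\delta/2$. Since $\beta$ never decreases, the second inequality holds in the next phase. After the last phase, $\mathrm{gap}_y(b^\circ)\le\varepsilon$.

*Step 2: one test.* Suppose that a test continues after $n\ge1$ plays. Then $\hat f+r_n>\beta+\delta/2$ and $\beta\ge\hat f-r_n$, so $\delta<4r_n$. Moreover,

$$
f_y(b)+2r_n\ge\hat f+r_n>\beta+\delta/2\ge u(y)-\delta/2 .
$$

Hence $\mathrm{gap}_y(b)<4r_n$, and the proposal is valid.

Let $g=\max\{\delta,\mathrm{gap}_y(b)\}\le1$. The test continues only while $n<16L/g^2$. Its error bounds therefore sum to at most $1+\sum_{1\le n<16L/g^2}4\sqrt{L/n}\le33L/g$.

*Step 3: all tests.* Fix $b$ and $\delta$. Group the learners by dyadic ranges of their gaps and apply Theorem 1(b):

$$
\sum_{y\in\mathcal Y}\frac1{\max\{\delta,\mathrm{gap}_y(b)\}}\le\sum_{i\ge0}\frac{2}{2^i\delta}\cdot12(m+1)\sqrt{\frac{2^i\delta}{\varepsilon}}=O\Big(\frac{L}{\sqrt{\delta\varepsilon}}\Big).
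$$

Summing over phases gives $O(L/\varepsilon)$. Multiplying by $33L$ and by $|\mathcal B|\le2/\varepsilon$ gives $O(L^2/\varepsilon^2)$.

**Censored feedback.**

*Step 1: one measurement.* Write $q=\mu((a,a'])=\mathbb EW$. We have $\mathbb EZ=f_y(a')-f_y(a)$ and $|Z|\le\min\{1,2W\}$. Accuracy and the AM–GM inequality give $|\bar W-q|\le q/2+4L/n$.

When the measurement stops, $L/n\le\gamma/64$, and so $q\le2(\bar W+\gamma)$. The stopping rule then gives $qL/n\le\gamma^2/32$. Both averages consequently have error at most $2\gamma/\sqrt{32}+\gamma/32<\gamma$.

If $n\ge128L(q+\gamma)/\gamma^2$, then $\bar W+\gamma\le2(q+\gamma)$ and the stopping rule is met. A measurement thus takes $O(L(q+\gamma)/\gamma^2)$ rounds.

*Step 2: invariant.* We claim that in phase $\delta$, the interval $[l,r]$ contains a maximizer $b^*$ of $f_y$ on $\mathcal B$, and both endpoints have gap at most $\delta$. This holds for $\delta=1$.

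A sweep has depth at most $m$, so each score is a sum of at most $m+1$ averages. The score of a reported bid $b$ is therefore within $\zeta$ of $f_y(b)-f_y(l)$.

Either $b^*$ is reported, or it is interior to a leaf with $\bar W\le2\gamma$. Such a leaf has $q\le3\gamma$, so $f_y$ varies on it by at most $6\gamma\le3\zeta$. In both cases, each sweep reports bids $a\le b^*\le a'$ with gaps at most $3\zeta$.

Let $V=u(y)-f_y(l)$. The bids $a,a'$ score at least $V-4\zeta$, and hence $V-4\zeta\le\hat V\le V+\zeta$. In the second sweep, $a$ and $a'$ pass the threshold $\hat V-5\zeta$. Every bid that passes has gap at most $10\zeta=\delta/2$. This proves the claim for the next phase, and with it the validity of all proposals.

*Step 3: one phase.* An internal interval of a sweep has $q>\gamma$. Measuring its two children therefore takes $O(Lq/\gamma^2)$ rounds. At each depth, the masses $q$ sum to at most $q_y:=\mu((l,r])$. The phase lasts $O(Lmq_y/\gamma^2+L/\gamma)$ rounds, each with error bound $\delta$. These bounds sum to $O(L^4q_y/\delta+L^2)$.

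*Step 4: all phases.* Fix $\delta$. For each learner $y$ that reaches this phase, let $[l_y,r_y]$ be its interval. Fix $b\in[0,1]$, and let $y_0$ be the smallest $y$ whose interval contains $b$.

Any other such $y$ has $l_y\le b\le r_{y_0}$, and so $s(l_y)\le s(r_{y_0})$. Thus

$$
f_y(r_{y_0})-f_y(l_y)\ge f_{y_0}(r_{y_0})-f_{y_0}(l_y)\ge-\delta ,
$$

which gives $\mathrm{gap}_y(r_{y_0})\le2\delta$. By Theorem 1(b), the point $b$ lies in $O(L\sqrt{\delta/\varepsilon})$ of the intervals. Integrating against $\mu$ yields $\sum_yq_y=O(L\sqrt{\delta/\varepsilon})$.

Since $|\mathcal Y|=O(\varepsilon^{-1/2})$, phase $\delta$ costs $O(L^5/\sqrt{\delta\varepsilon})$ over all learners. Summing over $\delta$ gives $O(L^5/\varepsilon)$. □

### B.2 PROOF OF PROPOSITION 1

Let $\tau$ be the first round in which an estimate is inaccurate, or in which the account of a cell that is not curved reaches its threshold. Set $\tau=\infty$ if neither happens. By Lemma 2, all proposals available in a round $t\le\tau$ are valid.

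*Step 1: estimation failures.* The decision to assign round $t$ to a test or measurement is made independently of $d_t$. The competing bids assigned to it are therefore independent draws from $G$.

For a fixed sample size, Hoeffding's inequality bounds the probability of an inaccurate binary estimate by $2e^{-2L}$. In a measurement, $Z$ and $W$ have variance at most $2q$ and deviate from their means by at most $2$. Bernstein's inequality bounds the failure probability by $4e^{-L}$. There are at most $T$ tests or measurements and $T$ sample sizes, so the total probability is at most $4T^2e^{-L}$.

*Step 2: false splits.* Consider a round $t\le\tau$ assigned to a cell $I$ of width $w$ that is not curved. Put $X_t=\xi_t-2e_t-\varepsilon$. Lemma 1 and $|\xi_t|\le2w$ give

$$
|X_t|\le5,\qquad \mathbb E_tX_t\le-\mathbb E_te_t-\tfrac34\varepsilon,\qquad X_t^2\le12w^2+12e_t+3\varepsilon .
$$

Let $a=L/h_I\le\min\{1/48,\ \varepsilon/(48w^2)\}$. Then $\mathbb E_tX_t+a\,\mathbb E_tX_t^2\le0$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\mathbb E_te^{aX_t}\le1$.

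Rounding down preserves this bound. Hence $e^{aA_I}$, stopped at $\tau$, is a supermartingale starting at one, where $A_I$ is held constant while $I$ is outside the partition. By Ville's inequality, it reaches $e^L$ with probability at most $e^{-L}$.

Fewer than $4T$ cells have width at least $\varepsilon/2$, and no other cell can be created. Together with Step 1, this gives $\Pr(\tau\le T)\le8T^2e^{-L}=T^{-2}$.

*Step 3: part (i).* If $\theta-(1-\theta)b\ge0$, rounding $b$ up to the grid lowers $f_\theta(b)$ by at most $\varepsilon$. Otherwise $f_\theta(b)\le0\le f_\theta(0)$. Thus $\sup_bf_\theta(b)\le u(\theta)+\varepsilon$. The first inequality in (3) now gives (i).

*Step 4: part (ii).* Suppose that $\tau>T$. Every cell that reaches its threshold is curved, so by Theorem 1(a) no split is skipped. All learners lie in $\mathcal Y$, and every account stays below $h_I+2$.

At most $1+16/\sqrt\varepsilon$ cells are ever created, and their squared widths sum to at most $2$. Therefore $\sum_I(h_I+2)=O(L/\varepsilon)$. Since $z_t=X_t+3e_t+2\varepsilon$ and each rounding loses at most $\varepsilon$,

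$$
\sum_{t\le n}z_t\le O(L/\varepsilon)+3\sum_{t\le T}e_t+3\varepsilon T .
$$

Lemma 2 completes the proof. □

### B.3 PROOF OF THEOREM 2

*Step 1: memory and time.* Step 6 limits the partition to $O(\varepsilon^{-1/2})$ cells on every path. Endpoints, accounts and $Q$ are multiples of $\varepsilon/2$ or $1/T$ of magnitude $O(T)$, so each fits in a word.

A binary learner stores $O(1)$ bids and counts, including the counts that determine $\beta$. A censored learner stores $O(1)$ bids and counts per level of its traversal, together with the $O(m)$ bids and counts that determine $\hat V$. A round consists of one descent of a tree of depth at most $m+1$ and one learner update. Each takes $O(m)$ operations.

*Step 2: one round.* Let $\tilde g_t=(v_t-b_t)x_t+2z_t$. We have $|z_t|\le4$, so $|\tilde g_t|\le9$ and $|\eta\tilde g_t|\le1/2$. As in Cesa-Bianchi et al. (2007), we use $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. It gives

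$$
\lambda_{t+1}\le\lambda_te^{-\eta\tilde g_t-81\eta^2}\le\lambda_t(1-\eta\tilde g_t).\tag{4}
$$

On $\{t\le\tau\}$, Proposition 1(i) implies $\mathbb E_tz_t\ge0$. The factor $N$ in (2) is at most $1+2\lambda_t$. Multiply (i) by $N$, average over $v_t$, which is independent of the past, and apply (1). This gives

$$
\mathbb E\big[v_tx_t+z_t+\lambda_t\tilde g_t\mid\text{past}\big]\ge H(\lambda_t)\ge\mathrm{OPT}/T\qquad\text{on }\{t\le\tau\}.
$$

The event $\{t\le\tau\}$ is determined before round $t$. Summing and telescoping (4), we obtain for every $n\le T$

$$
\mathbb E\sum_{t\le n\wedge\tau}(v_tx_t+z_t)+\frac{1-\mathbb E\lambda_{(n\wedge\tau)+1}}{\eta}\ge\frac{\mathrm{OPT}}T\,\mathbb E[n\wedge\tau].\tag{5}
$$

*Step 3: regret.* Take $n=T$. The right side of (5) is at least $\mathrm{OPT}-1/T$. The expected sum of the $z_t$ is at most $E_T+4/T$. Hence $\mathrm{Regret}\le E_T+9\sqrt T+5/T$.

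*Step 4: violation.* Inequality (5) also gives $\mathbb E\lambda_{(n\wedge\tau)+1}\le1+5\eta T\le T$. Apply Markov's inequality and a union bound. With probability at least $1-2/T^2$, we have $\tau>T$ and $\lambda_{n+1}\le T^4$ for all $n\le T$.

On this event, the value of $Q$ after round $n$ is at least $-36\sqrt T\log T$. By Step 7 of the algorithm, it is at most $-D_n+2E_T+9\sqrt T+1$. Thus

$$
\max_{n\le T}D_n\le2E_T+36\sqrt T\log T+9\sqrt T+1 .
$$

Since $D_T\le T$ always, $\Delta$ exceeds this bound by at most $2/T$. A large enough $C$ gives all three claims. □

## C OMITTED PROOFS OF SECTION 6

*Proof of Theorem 3.* The recorded balance lies between $-D_n-1$ and $-D_n$. A bid above the value is made only when the recorded balance is at least one, and a round lowers the true balance by at most one. Hence $D_n\le0$ always.

Let $n_0\le T$ be the number of rounds with uniform bids. As computed in Anonymous (2027, Lemma 7), each such round has expected surplus $\mathbb E[(v-d)_+^2/(2v)]\ge\kappa^2/2$, where the ratio is zero at $v=0$. The true balance after round $n_0$ is at most $B_T+4$. Wald's identity gives $\mathbb En_0\le2(B_T+4)/\kappa^2$.

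Compare the remaining rounds with a full $T$-round run of Algorithm 1 on the same auctions, extended by fresh ones. Omitting its last $n_0$ rounds loses at most $n_0$. If its deficits never exceed $B_T$, the recorded balance stays at least one and the run is not interrupted. By Theorem 2, the regret is at most $B_T+2(B_T+4)/\kappa^2+2/T$. □

## D OMITTED PROOFS OF SECTION 7

### D.1 PROOF OF THEOREM 4

*Step 1: the instances.* Let $k$ be the smallest integer with $k\ge(2500/\alpha)^2$ and $k\log_2k\ge496(M+1)$. Then $k=O_\alpha(M/\log M)$. For $i=1,\dots,k$, draw $\beta_i$ independently and uniformly from $[(i-1)/k,\,i/k]$. Define

$$
P=\{0,\beta_1,\dots,\beta_k,1\},\qquad \chi(b)=\tfrac12\,\mathrm{dist}(b,P)\le\frac1{2k},\qquad G(b)=b-\chi(b).
$$

This $G$ is a distribution function with density in $[1/2,3/2]$. Let $v=(1+\alpha)\bar b/2$, where $\bar b$ is uniform on $[1/2,3/4]$. For $\alpha=1$, we have $\kappa\ge\int_0^{1/2}G\ge1/16$.

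Integration by parts shows that bid $b$ has expected surplus

$$
S(v,b)=(v-b)G(b)+(1-\alpha)\int_0^bG .
$$

Put $\ell(v,b)=vG(b)+S(v,b)$, so that $\mathrm{Regret}+\Delta=\mathrm{OPT}-\mathbb E\sum_t\ell(v_t,b_t)$. Define the reference level $R(v)=\frac{1+\alpha}2\bar b^2-(1-\alpha)\int_0^{\bar b}\chi$. Expanding gives

$$
R(v)-\ell(v,b)=\frac{1+\alpha}2(b-\bar b)^2+\alpha\bar b\,\chi(b)+\Big[(1-\alpha)\int_{\bar b}^b\chi-(b-\bar b)\chi(b)\Big].\tag{6}
$$

The two terms in the bracket have opposite signs. Its absolute value is therefore at most $|b-\bar b|/(2k)$.

*Step 2: the benchmark.* For $b\in P$,

$$
S(v,b)=\tfrac{1+\alpha}2\,b\,(\bar b-b)-(1-\alpha)\int_0^b\chi .
$$

This is nonnegative when $b\le\bar b-1/k$ and nonpositive when $b\ge\bar b$. Both $[\bar b-3/k,\ \bar b-1/k]$ and $[\bar b,\ \bar b+2/k]$ contain a point of $P$. Some mixture of these two bids has zero expected surplus, so its expected value equals its average of $\ell$.

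By (6), this average is at least $R(v)-11/k^2$. Using such a mixture in every round is feasible for every value sequence. Thus $\mathrm{OPT}\ge T(\mathbb ER(v)-11/k^2)$.

Let $\Psi(v,b)=(b-\bar b)^2+\alpha\,\mathrm{dist}(b,P)$. Since $|b-\bar b|/(2k)\le(b-\bar b)^2/4+1/(4k^2)$, equation (6) also gives $R-\ell\ge\Psi/4-1/(4k^2)$ for every bid. Consequently,

$$
\mathrm{Regret}+\Delta\ge\frac14\sum_{t\le T}\mathbb E\Psi(v_t,b_t)-\frac{12T}{k^2}.\tag{7}
$$

*Step 3: one bidding rule.* Fix a measurable map $\varphi$ from values to bids. Call it *good for $P$* if $\mathbb E_v\Psi(v,\varphi(v))\le104/k^2$. Define

$$
\nu(A)=\Pr_v\big(\varphi(v)\in A,\ |\varphi(v)-\bar b|\le15/k\big),\qquad \rho=\frac{225}{\alpha k^2},\qquad Y_i=\nu\big([\beta_i-\rho,\beta_i+\rho]\big).
$$

The measure $\nu$ does not depend on $P$, so the $Y_i$ are independent. Since $2\rho\le1/k$ and $\bar b$ has density $4$, each $Y_i$ is at most $124/k$. Fubini's theorem gives $\sum_i\mathbb EY_i\le2\rho k=450/(\alpha k)$.

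If $\varphi$ is good, Markov's inequality shows that $\Psi\le225/k^2$ with probability at least $1/2$ over $v$. For such $v$, the bid is within $15/k$ of $\bar b$ and within $\rho$ of $P$. It is far from $0$ and $1$, so it is within $\rho$ of some $\beta_i$. Hence $\sum_iY_i\ge1/2$.

Chernoff's bound states that independent $[0,1]$ variables with total mean at most $a$ have sum at least $a'>a$ with probability at most $(ea/a')^{a'}$. Applying it to the variables $kY_i/124$ gives

$$
\Pr_P(\varphi\text{ is good})\le\Big(\frac{900e}{\alpha k}\Big)^{k/248}\le k^{-k/496}\le2^{-M-1}.
$$

*Step 4: the algorithm.* Fix a round $t$ and the seed. The possible states define at most $2^M$ bidding rules, and this list does not depend on $P$. With probability at least $1/2$ over $P$, none of them is good.

The value $v_t$ is independent of $P$, the seed and the current state, whatever the earlier feedback was. Since $\Psi\ge0$, averaging over $P$ gives $\mathbb E\Psi(v_t,b_t)\ge52/k^2$. By (7), some $P$ has $\mathrm{Regret}+\Delta\ge T/k^2$. The bound on $k$ completes the proof. □

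### D.2 PROOF OF THEOREM 5

*Upper bounds.* By Theorem 2, there is a constant $C_0$ such that the binary algorithm uses at most $C_0\varepsilon^{-1/2}\log T$ bits and the censored algorithm at most $C_0\varepsilon^{-1/2}\log^2T$ bits. Choose $\varepsilon$ as the smallest power of two that is at least

$$
\max\big\{(C_0\log T/M)^2,\ (L^2/T)^{1/3}\big\}\qquad\text{or}\qquad\max\big\{(C_0\log^2T/M)^2,\ (L^5/T)^{1/2}\big\},
$$

respectively, and apply Theorem 2. If this choice exceeds $1/2$, the claimed bound is $\Omega(T)$ and always bidding zero achieves it.

*Lower bounds.* Theorem 4 gives the memory term. For binary feedback we use Anonymous (2027, Theorem 4 and Appendix D.1). It states that for $T\ge1728$, every algorithm has an instance with $\mathrm{Regret}+\frac1{12}\max\{\Delta,0\}\ge T^{2/3}/1053$.

For full feedback, and hence for censored feedback, we use a standard two-point argument. Let $v_t=1/2$ and $a=1/(12\sqrt T)$. Under $G_\pm$, the competing bid equals $0,\frac12,1$ with probabilities $\frac12,\ \frac16\pm a,\ \frac13\mp a$. Then

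$$
\mathrm{Regret}+\tfrac13\Delta=\mathrm{OPT}-\mathbb E\sum_t\tfrac13(2-b_t)G(b_t).
$$

A summand is at most $\frac13\pm\frac a2$ when $b_t\in[\frac12,1)$, and at most $\frac13$ otherwise. Under $G_+$, bidding $\frac12$ is feasible and earns $\frac13+\frac a2$ per round. Under $G_-$, bidding $0$ with probability $\frac23$ and $1$ otherwise is feasible and earns $\frac13$.

Let $n$ count the bids in $[\frac12,1)$. Summed over the two instances, $\mathrm{Regret}+\Delta/3$ is at least $\frac a2(T-\mathbb E_+n+\mathbb E_-n)$. The relative entropy between the two samples is at most $T\chi^2(G_+\|G_-)\le60a^2T<1/2$. Pinsker's inequality gives $\mathbb E_+n-\mathbb E_-n\le T/2$. One instance therefore has $\mathrm{Regret}+\Delta/3\ge\sqrt T/96$.

*The final statement.* The binary algorithm can be run under any of the three kinds of feedback. For $M\le T^{1/6}$, its memory term dominates its statistical term. For $M\ge T^c$, we have $\log M\ge c\log T$, so Theorem 4 matches this term up to a constant. □
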